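# Clock-Free Elo: Rating Inflation and a Cube-Root Barrier for Tame Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergent Elo (CElo) makes Elo consistent by storing a comparison counter beside each rating. We ask what remains possible when the rating is a participant's entire state. For a finite population with stationary outcome means and connected i.i.d. matchmaking, we give a parameter-free update with no counter. Its rating differences converge almost surely to CElo's Bradley–Terry target at rate $O(n^{-1/3}\sqrt{\log n})$, even under misspecification, while all ratings inflate like $\frac23\log n$.

We then show that both the unbounded drift and the exponent are forced. The lower bound concerns binary outcomes and deterministic clock-free rules that are *tame* (o-minimal), a class containing every finite formula built from arithmetic, exponentials, logarithms and case distinctions. On a comparison graph that is neither a star nor a cycle, for almost every instance, such a rule can be consistent only if its ratings diverge, and its almost-sure error exponent is at most $1/3$. The same holds for almost every Bradley–Terry-realisable instance exactly when no participant is adjacent to all the others. CElo, with its counter, attains every exponent below $1/2$.

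## 1 Introduction

### 1.1 Motivation and Paper Outline

Classical Elo keeps one number per participant, and computes two new ratings from two old ratings and a result. We call any update of this form *clock-free*. Elo's ratings fluctuate forever, even in a stationary population. Anonymous (2026) removes the fluctuation by adding a second number, the participant's comparison count, and decaying the gain with it. That paper proves two statements about the resulting algorithm, CElo: rating differences converge to a population target, and the unrecentred ratings converge as well.

Could these guarantees be obtained without the counter? We show that the two statements have different answers.

Convergence of differences needs no counter. The Bradley–Terry (BT) model ignores the common offset of the ratings, so the offset is free to store other information. If the update inflates all ratings slowly, and moves high ratings less than low ones, then the offset acts as a clock that every participant can read.

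This clock has a cost. Participants appear at different, unknown frequencies, so they collect inflation at different speeds. Only the comparison outcomes can pull them back into line. The gain must stay large enough to do so, and a large gain admits noise. The two errors balance at $n^{-1/3}$.

Our main result shows that no other tame design avoids this cost, for almost every instance with binary outcomes on the graphs specified in Theorem 2. The rule may be discontinuous, need not be zero-sum, and may depend on the graph and on the participants' identities.

Section 2 defines the model and Section 3 states the results. Section 4 gives examples showing that tameness and a condition on the graph are both needed. All proofs are in the appendices.

### 1.2 Bradley–Terry, Elo and CElo

Write $F(t)=1/(1+e^{-t})$. In the BT model (Bradley & Terry, 1952), $i$ beats $j$ with probability $F(\theta_i-\theta_j)$. After $i$ scores $y$ against $j$, Elo (1978) sets

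$$r_i\leftarrow r_i+K\,\big(y-F(r_i-r_j)\big).$$

CElo uses the gain $c_i/(a_i+\nu_i)^\alpha$ in place of $K$. Here $\nu_i$ counts the earlier comparisons of $i$, the constants $a_i,c_i$ are positive, and $1/2<\alpha\le1$.

### 1.3 Related Work

**Rating systems.** The closest work is Anonymous (2026), whose model and target we adopt. It proves no rates or lower bounds. For fixed-gain Elo with uniform pairing and a correctly specified model, Aldous (2017) proves convergence in law. Cortez & Tossounian (2026) show that the stationary law has full support and mean error $O(\sqrt K)$. Olesker-Taylor & Zanetti (2024) analyse time-averaged ratings, which require additional state.

Bodwin & Zhang (2022) formalise one-dimensional memoryless rating systems in order to study incentives. Their systems are zero-sum and give correctly rated players zero expected change. Our clock-free rules are modelled on theirs, with both requirements dropped.

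**Learning with and without a clock.** In finite-memory hypothesis testing, time-varying rules can drive the error to zero (Cover, 1969), whereas time-invariant rules generally cannot (Hellman & Cover, 1970). Those results count states and do not apply to a real-valued rating. We restrict the update functions instead, using o-minimality, a standard way to exclude pathologies in optimisation (Davis et al., 2020).

**Reinforcement and tracking.** Our construction uses a familiar principle from urn processes: a growing total weight supplies a decreasing step size (Pemantle, 2007). The cube-root balance between lag and noise is classical when tracking a steadily moving parameter (Benveniste et al., 1990). In our problem the parameter is fixed, and the lower bound shows that the algorithm has to generate the motion itself. We know of no earlier consistency theorem or rate lower bound for this class of rating rules.

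### 1.4 Contributions

**A consistent rule without counters.** Theorem 1 recovers CElo's target under the same model assumptions, with almost-sure error $O(n^{-1/3}\sqrt{\log n})$.

**A matching lower bound.** Theorem 2 shows that tame clock-free rules can neither improve this exponent nor be consistent with bounded ratings. It assumes binary outcomes and a condition on the graph, and holds for almost every instance.

**The exceptional graphs.** For at least four participants, stars are the only connected graphs on which a tame clock-free rule can beat the exponent $1/3$ on every instance (Corollary 1).

## 2 Model and Assumptions

Let $G$ be a connected simple graph on $\{1,\dots,N\}$, $N\ge2$, with edge set $E$. Orient each edge $e=(i,j)$, and let $m_e\in\mathbb R^N$ have entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere.

**Model assumptions.** An *instance* is a pair $(p,q)$ with $p\in(0,1)^E$ and $q$ in the open simplex $\mathcal Q=\{q:q_e>0,\ \sum_eq_e=1\}$. Given the history $\mathcal F_n$, the next edge $E_{n+1}$ has law $q$. Given also that edge, the score $Y_{n+1}\in[0,1]$ has mean $p_{E_{n+1}}$. The initial ratings $R_0$ are deterministic.

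Outcomes are *binary* if all scores lie in $\{0,1\}$. An instance is *realisable* if $p_e=F(m_e^\top\theta)$ for some $\theta$ and all $e$. For $e=(i,j)$ we write $q_{ij}=q_{ji}=q_e$ and $p_{ij}=1-p_{ji}=p_e$. We also put $\pi_i=\sum_{e\ni i}q_e$.

**Population target.** Let $\Pi$ be the orthogonal projection onto $\mathcal H=\mathbf 1^\perp$. The loss

$$\mathcal L_q(r)=\sum_eq_e\big[\log(1+\exp(m_e^\top r))-p_e\,m_e^\top r\big]$$

has bounded Hessian. On $\mathcal H$ it is coercive and its Hessian is positive definite (Anonymous, 2026, Lemma 5 and its proof). Its unique minimiser $z^*\in\mathcal H$ satisfies

$$\sum_eq_e\big(p_e-F(m_e^\top z^*)\big)m_e=0,\tag{1}$$

and equals $\Pi\theta$ in the realisable case. The *error* and the *offset* of the ratings $R_n$ are

$$\varepsilon_n=\|\Pi R_n-z^*\|,\qquad s_n=\mathbf 1^\top R_n/N.$$

**Clock-free rules.** A clock-free rule consists of a function $f_{ij}^y:\mathbb R^2\to\mathbb R$ for each ordered adjacent pair $(i,j)$ and each score $y$. When $i$ scores $y$ against $j$,

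$$R_{n+1,i}=R_{n,i}+f_{ij}^y(R_{n,i},R_{n,j}),\qquad R_{n+1,j}=R_{n,j}+f_{ji}^{1-y}(R_{n,j},R_{n,i}),$$

and the other ratings are unchanged. The rule may depend on $G$, but not on the instance. For binary outcomes, every such rule can be written uniquely as

$$f_{ij}^y(r_i,r_j)=K_{ij}(r_i,r_j)\big(y-F(r_i-r_j)\big)+B_{ij}(r_i,r_j),\tag{2}$$

with *gain* $K_{ij}=f_{ij}^1-f_{ij}^0$ and *bonus* $B_{ij}$.

**Tame rules.** A rule for binary outcomes is *tame* if its functions are all definable in one o-minimal expansion of $(\mathbb R,+,\cdot,\exp)$. This covers every finite formula in real constants, arithmetic, powers, $\exp$, $\log$, and case distinctions by inequalities (Wilkie, 1996). The Gaussian distribution function may also be used (Speissegger, 1999). Operations that extract arbitrarily many digits are excluded. Appendix A lists the properties we need.

## 3 Convergence Theory

### 3.1 Almost-sure convergence without a counter

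The rule is simplest in terms of the BT weights $u_i=e^{r_i}$. Each of the two participants, with own score $y$ and opponent $j$, simultaneously performs

$$\boxed{\;u_i\;\leftarrow\;u_i+\Big(y-\frac{u_i}{u_i+u_j}\Big)+\frac1{\sqrt{u_i}}\;}\tag{3}$$

and reports $r_i=\log u_i$. Since $u+u^{-1/2}>3/2$ for all $u>0$, every updated weight exceeds $1/2$. The rule is tame, ignores identities, and has no parameters.

**Theorem 1 (Inflation as a clock).** *For every connected $G$, every instance and every $R_0$, rule (3) satisfies*

$$\varepsilon_n=O\big(n^{-1/3}\sqrt{\log n}\big)\qquad\text{almost surely.}$$

*Moreover, $s_n-\frac23\log n$ converges almost surely to a deterministic constant.*

*Proof idea.* The two residuals in (3) cancel, so the total weight $S_n$ increases on every sample path and is at least $(3n)^{2/3}$. A weighted variance of the ratios $u_i/e^{z_i^*}$ contracts at rate $1/S_n$ and receives bounded input. The squared relative error is therefore of order $1/S_n$, up to a logarithm. See Appendix B.2.

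### 3.2 Necessity of drift and the cube-root barrier

We consider two families of instances, each with its Lebesgue measure.

- **(M) General outcome means.** The graph $G$ is neither a star nor a cycle, and $(p,q)$ ranges over $(0,1)^E\times\mathcal Q$.
- **(R) Realisable outcome means.** No vertex of $G$ is adjacent to all the others, $p_e=F(m_e^\top\theta)$, and $(\theta,q)$ ranges over $\mathcal H\times\mathcal Q$.

A single edge counts as a star, so both conditions force $N\ge4$. Family (M) includes every complete graph with $N\ge4$.

**Theorem 2 (Lower bound for tame clock-free rules).** *Assume binary outcomes. Fix a graph as in (M) or (R), a tame clock-free rule, and $R_0$. For almost every instance in that family, the following hold almost surely.*

*(i) If $\varepsilon_n\to0$, then $s_n\to+\infty$ or $s_n\to-\infty$.*

*(ii) For every $0<\gamma<3$,*

$$\sum_n\varepsilon_n^{\gamma}=\infty.$$

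*In particular, $\limsup_n n^\beta\varepsilon_n=\infty$ for every $\beta>1/3$.*

In these settings, part (i) says that no tame clock-free rule shares CElo's unrecentred convergence. It also says that no tame zero-sum clock-free rule is consistent, however its gain depends on the ratings. The exponent in (ii) is sharp, because rule (3) has $\sum_n\varepsilon_n^\gamma<\infty$ for all $\gamma>3$.

*Proof idea.* If the error vanishes, so do the updates. Away from finitely many curves, a tame function of two ratings that tends to zero at a point is identically zero nearby. At a finite limit, each edge must therefore either lie on such a curve or be switched off. The offset is only one free parameter, which is too few to place two disjoint edges on their curves. The edges that are switched off then prevent consistency. This gives (i).

For (ii), suppose the gain has size $k$ and the error has size $\varepsilon$. Outcome noise forces $k\lesssim\varepsilon^2$. For generic instances, bonuses cannot move all participants at the same speed, and the restoring force available to correct the mismatch is $O(k\varepsilon)$. The offset thus moves at speed $O(\varepsilon^3)$, yet by (i) it must travel infinitely far. Appendices B.3 and B.4 give the proof, which assumes no particular form or decay for the gains.

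### 3.3 The value of the counter

For comparison we record a rate for CElo. Rates of this type are standard in stochastic approximation (Pelletier, 1998), and Appendix B.1 includes a short proof that covers local clocks.

**Proposition 1 (Rate of CElo).** *For $1/2<\alpha<1$, CElo satisfies $\varepsilon_n=O(n^{-\alpha/2}\sqrt{\log n})$ almost surely on every instance.*

In the settings of Theorem 2, CElo with any $\alpha\in(2/3,1)$ therefore attains an almost-sure rate that no tame clock-free rule attains.

## 4 Boundary Examples

### 4.1 A participant adjacent to everyone

Is a condition on the graph needed? Suppose that $h$ is adjacent to every other participant. Then $h$ can use its rating as a clock that all its opponents can read. Start with $R_{0,h}=1$ and ignore comparisons that do not involve $h$. When $i$ scores $y$ against $h$, simultaneously set

$$r_i\leftarrow r_i+|r_h|^\alpha\big(y-F(r_i)\big),\qquad r_h\leftarrow\frac{|r_h|}{1+|r_h|}.\tag{4}$$

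**Proposition 2 (A hub can keep time).** *Let $1/2<\alpha<1$. On every realisable instance, the tame rule (4) almost surely satisfies $R_n\to\theta-\theta_h\mathbf 1$ and $\varepsilon_n=O(n^{-\alpha/2}\sqrt{\log n})$.*

The graph condition in (R) is thus necessary. Under misspecification the ignored comparisons affect the target, which is why (M) can include complete graphs.

**Corollary 1 (Optimal exponent).** *Let $G$ be connected with $N\ge4$, and assume binary outcomes. Let $\beta(G)$ be the supremum of those $\beta$ for which some tame clock-free rule, from some fixed $R_0$, has $\varepsilon_n=O(n^{-\beta})$ almost surely on every instance. Then $\beta(G)=1/3$ unless $G$ is a star, in which case $\beta(G)\ge1/2$.*

*Proof.* Theorem 1 gives $\beta(G)\ge1/3$. A graph other than a star either satisfies (M) or is a cycle of length at least four, which satisfies (R). Theorem 2 then gives $\beta(G)\le1/3$. On a star every instance is realisable, so Proposition 2 applies. □

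### 4.2 A counter hidden in the digits

Is tameness needed? Run CElo from $R_0=0$ with binary outcomes and $\alpha=3/4$. The possible states $(r,\nu)$ of a participant form a countable set. Assign them distinct real codes $c(r,\nu)$ with $c(0,0)=0$ and $|c(r,\nu)-r|\le2^{-\nu}$.

Decoding both states, applying CElo and encoding again defines a Borel clock-free rule, which we extend by making no update off the code set. Its ratings stay within $2^{-\nu_i}$ of CElo's, so it violates both conclusions of Theorem 2. Some restriction on the update functions is therefore unavoidable.

## 5 Conclusion and Future Work

Consistent rating differences do not require CElo's counter, because the unidentifiable offset can replace it. For tame rules in the settings of Theorem 2, the replacement has two necessary costs: the raw ratings diverge, and the almost-sure error exponent is at most $1/3$.

Our bounds match in the exponent, and we have not determined the subpolynomial factors. The lower bound concerns sample paths and does not address rates in probability or in mean square. We also leave open general outcome means on the triangle, randomised updates, and rules that keep a fixed number of extra bits per participant.

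## References

David Aldous. Elo ratings and the sports model: A neglected topic in applied probability? *Statistical Science*, 32(4):616–629, 2017.

Anonymous. Convergent Elo: Online pairwise evaluation as estimation. Submission to ICLR 2027, 2026.

Albert Benveniste, Michel Métivier, and Pierre Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

Greg Bodwin and Forest Zhang. Opponent indifference in rating systems: A theoretical case for Sonas. arXiv:2209.03950, 2022.

Ralph A. Bradley and Milton E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39:324–345, 1952.

Roberto Cortez and Hagop Tossounian. Convergence and stationary distribution of Elo rating systems. arXiv:2410.09180, 2026.

Thomas M. Cover. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics*, 40(3):828–835, 1969.

Damek Davis, Dmitriy Drusvyatskiy, Sham Kakade, and Jason D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 20:119–154, 2020.

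Arpad E. Elo. *The Rating of Chessplayers, Past and Present*. Batsford, 1978.

Bruce Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525, 1982.

Martin E. Hellman and Thomas M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41(3):765–782, 1970.

Sam Olesker-Taylor and Luca Zanetti. An analysis of Elo rating systems via Markov chains. *Advances in Neural Information Processing Systems*, 37, 2024.

Mariane Pelletier. On the almost sure asymptotic behaviour of stochastic algorithms. *Stochastic Processes and their Applications*, 78(2):217–244, 1998.

Robin Pemantle. A survey of random processes with reinforcement. *Probability Surveys*, 4:1–79, 2007.

Patrick Speissegger. The Pfaffian closure of an o-minimal structure. *Journal für die reine und angewandte Mathematik*, 508:189–211, 1999.

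Lou van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

Alex J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9(4):1051–1094, 1996.

## A Properties of Tame Functions

Fix the o-minimal structure in which the rule is definable. Any set or function described by a first-order formula in definable objects is again definable. In particular, this applies to sections, pointwise limits and infima. Definable sets are Borel. We use three further facts (van den Dries, 1998, Chapters 1 and 3).

**T1.** A definable subset of $\mathbb R$ is a finite union of points and intervals. Hence it is finite if it is Lebesgue-null.

**T2 (Monotonicity).** A bounded definable function of one variable has limits at $\pm\infty$.

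**T3 (Cell decomposition).** Given finitely many definable functions on $\mathbb R^d$, there is a closed, definable, Lebesgue-null set outside which they are all continuous.

**Lemma 1 (Generic limits at infinity).** *Let $g:\mathbb R^N\to\mathbb R^k$ be bounded and definable, and put $g_+(z)=\lim_{s\to+\infty}g(z+s\mathbf 1)$ for $z\in\mathcal H$. For almost every $z$,*

$$g(z'+s\mathbf 1)\to g_+(z)\qquad\text{as }z'\to z\text{ in }\mathcal H\text{ and }s\to+\infty\text{ jointly.}$$

*The analogous statement holds at $-\infty$.*

*Proof.* By T2, $g_+$ is defined everywhere. For each integer $l\ge1$, the function

$$\sigma_l(z)=\inf\{\sigma\ge0:\|g(z+s\mathbf 1)-g_+(z)\|\le1/l\ \text{ for all }s\ge\sigma\}$$

is finite and definable. By T3, almost every $z$ is a continuity point of $g_+$ and of every $\sigma_l$. For such $z$, if $z'$ is close enough to $z$ and $s>\sigma_l(z)+1$, then $\|g(z'+s\mathbf 1)-g_+(z)\|\le2/l$. □

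## B Statements and Proofs

We write $\mathbb E_n$ for expectation given $\mathcal F_n$. Unnumbered constants $c,C>0$ are deterministic, may depend on the instance and on $R_0$, and may change between displays.

### B.1 Rates from a drift inequality

The first lemma is an exponential drift argument in the style of Hajek (1982).

**Lemma 2.** *Let $V_n\ge0$ and $S_n$ be adapted for $n\ge m$, with $S_n$ nondecreasing and $S_m\ge\sigma$ for a constant $\sigma>0$. Let $\tau\ge m$ be a stopping time such that $V_m$ is bounded on $\{\tau>m\}$. Suppose that, for $m\le n<\tau$,*

$$\mathbb E_n[V_{n+1}-V_n]\le C-c\,V_n/S_n,\qquad (V_{n+1}-V_n)^2\le C(1+V_n).\tag{5}$$

*Then $V_n=O(S_n\log n)$ almost surely on $\{\tau=\infty\}$.*

*Proof.* Put $Z_n=V_n/S_n$ and $\eta=c/C$. Monotonicity of $S_n$ gives $Z_{n+1}\le Z_n+(V_{n+1}-V_n)/S_n$. On $\{n<\tau\}$, the conditional Hoeffding lemma yields

$$\mathbb E_ne^{\eta Z_{n+1}}\le e^{\eta Z_n}\exp\Big(\frac{\eta(C-cZ_n)}{S_n}+\frac{\eta^2C(1+V_n)}{2S_n^2}\Big)\le e^{\eta Z_n}\exp\Big(\frac{\eta}{S_n}\Big(C'-\frac c2Z_n\Big)\Big),$$

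where $C'=C+c/(2\sigma)$. If $Z_n\ge2C'/c$, the right side is at most $e^{\eta Z_n}$. Otherwise it is at most a constant. By induction, $\mathbb E[e^{\eta Z_n};\tau>n]=O(n)$. Markov's inequality gives $\mathbb P(\eta Z_n>3\log n,\ \tau>n)=O(n^{-2})$, and Borel–Cantelli finishes the proof. □

**Lemma 3.** *Let $P$ be an orthogonal projection, and let $\mathcal L=\mathcal L\circ P$ be $C^2$ with bounded Hessian. Suppose its restriction to the range of $P$ is coercive and has positive definite Hessian everywhere, with minimiser $x^*$. Let $X_{n+1}=X_n+\Lambda_nH_{n+1}$ be adapted, where:*

- *$X_0$ is deterministic, the $H_n$ are uniformly bounded, and $\mathbb E_nH_{n+1}=-\nabla\mathcal L(X_n)$;*
- *$\Lambda_n=\operatorname{diag}(\lambda_{n,i})$ is positive and $\mathcal F_n$-measurable, and $n^\alpha\lambda_{n,i}\to l_i$ almost surely, for constants $l_i>0$ and $1/2<\alpha<1$.*

*Then $\|PX_n-x^*\|=O(n^{-\alpha/2}\sqrt{\log n})$ almost surely.*

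*Proof.* Theorem 2 of Anonymous (2026) gives $PX_n\to x^*$ almost surely for such a recursion whenever $\sum_n\min_i\lambda_{n,i}=\infty$ and $\sum_n\max_i\lambda_{n,i}^2<\infty$ almost surely. Both conditions hold here.

Let $\tau_m$ be the first $n\ge m$ at which $\|PX_n-x^*\|>1$ or some $n^\alpha\lambda_{n,i}\notin[l_i/2,2l_i]$. Almost surely $\tau_m=\infty$ for all large $m$. Put $D_n=\mathcal L(X_n)-\mathcal L(x^*)$. For $m\le n<\tau_m$, the quantities $D_n$, $\|\nabla\mathcal L(X_n)\|^2$ and $\|PX_n-x^*\|^2$ are comparable, by smoothness and strong convexity on the unit ball about $x^*$. Taylor's formula then gives

$$\mathbb E_n[D_{n+1}-D_n]\le-cn^{-\alpha}D_n+Cn^{-2\alpha},\qquad|D_{n+1}-D_n|\le Cn^{-\alpha}\sqrt{D_n}+Cn^{-2\alpha}.$$

Set $V_n=n^{2\alpha}D_n$ and $S_n=n^\alpha$. Then

$$V_{n+1}-V_n=(n+1)^{2\alpha}(D_{n+1}-D_n)+O(V_n/n).$$

The last term is $o(V_n/S_n)$ because $\alpha<1$. It is also $O(\sqrt{V_n})$ because $D_n$ is bounded. Hence (5) holds when $m$ is large, and Lemma 2 gives $D_n=O(n^{-\alpha}\log n)$. □

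**Proof of Proposition 1.** Apply Lemma 3 with $P=\Pi$, $\mathcal L=\mathcal L_q$ and the Elo innovation

$$H_{n+1}=U_{n+1}:=\big(Y_{n+1}-F(m_{E_{n+1}}^\top R_n)\big)m_{E_{n+1}}.$$

The strong law gives $n^\alpha\lambda_{n,i}\to c_i\pi_i^{-\alpha}$. □

**Proof of Proposition 2.** By induction, $R_{n,h}=1/(1+\nu_h(n))$, where $\nu_h(n)$ counts the comparisons of $h$ up to time $n$. Thus $nR_{n,h}\to1/\pi_h$ almost surely. Apply Lemma 3 to the other coordinates, with $P=I$, $\Lambda_n=R_{n,h}^\alpha I$ and

$$\mathcal L(x)=\sum_{i\ne h}q_{ih}\big[\log(1+e^{x_i})-p_{ih}x_i\big].$$

The minimiser is $x_i^*=\theta_i-\theta_h$. □

### B.2 Convergence of the clock-free rule

**Proof of Theorem 1.** Let $u_{n,i}=e^{R_{n,i}}$ and $S_n=\sum_iu_{n,i}$. Rule (3) reads

$$u_{n+1,i}-u_{n,i}=U_{n+1,i}+\mathbf 1\{i\in E_{n+1}\}\,u_{n,i}^{-1/2}.$$

These increments are uniformly bounded, because $u_{n,i}\ge\min(u_{0,i},1/2)$.

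*Step 1: growth of the total weight.* Since $\mathbf 1^\top U_{n+1}=0$,

$$S_{n+1}-S_n=\sum_{i\in E_{n+1}}u_{n,i}^{-1/2}\ge2S_n^{-1/2}.\tag{6}$$

Convexity gives $S_{n+1}^{3/2}\ge S_n^{3/2}+3$. Hence $S_n\ge(3n)^{2/3}$ on every path.

*Step 2: a quadratic Lyapunov function.* Put $v_i=e^{z_i^*}/\sum_je^{z_j^*}$ and $t_i=u_{n,i}/v_i$, so that $S_n=\sum_iv_it_i$. Define

$$V_n=\sum_iv_i(t_i-S_n)^2=\sum_i\frac{u_{n,i}^2}{v_i}-S_n^2.$$

This is a fixed quadratic form in $u_n$. Since the increments of $u_n$ are bounded,

$$V_{n+1}-V_n=2\sum_i(t_i-S_n)(u_{n+1,i}-u_{n,i})+O(1),\tag{7}$$

with a deterministic bound on the remainder. This proves the second inequality in (5).

For $e=(i,j)$ we have the identity

$$F(m_e^\top R_n)-F(m_e^\top z^*)=\frac{u_{n,i}}{u_{n,i}+u_{n,j}}-\frac{v_i}{v_i+v_j}=\frac{v_iv_j(t_i-t_j)}{(u_{n,i}+u_{n,j})(v_i+v_j)}.$$

By (1), $\mathbb E_nU_{n+1}=-\sum_eq_e\big(F(m_e^\top R_n)-F(m_e^\top z^*)\big)m_e$. Therefore

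$$\sum_i(t_i-S_n)\,\mathbb E_nU_{n+1,i}\le-\frac c{S_n}\sum_{(i,j)\in E}(t_i-t_j)^2\le-\frac{c'V_n}{S_n}.$$

The last step uses connectivity, in the form $V_n\le(\max t-\min t)^2\le(N-1)\sum_{(i,j)\in E}(t_i-t_j)^2$.

For the bonus, indices with $t_i\le S_n$ contribute nonpositively to (7). All other indices have $u_{n,i}\ge v_iS_n$. Hence

$$\sum_i\pi_i(t_i-S_n)u_{n,i}^{-1/2}\le C\sqrt{V_n/S_n}\le\frac{c'V_n}{2S_n}+C'.$$

Substituting both bounds into (7) proves the first inequality in (5).

*Step 3: the error and the offset.* Lemma 2, with $m=0$ and $\tau=\infty$, gives $V_n=O(S_n\log n)$ almost surely. By Step 1,

$$\Big|\frac{u_{n,i}}{v_iS_n}-1\Big|\le\frac{\sqrt{V_n/v_i}}{S_n}=O\big(n^{-1/3}\sqrt{\log n}\big).$$

Thus $R_{n,i}=\log v_i+\log S_n+O(n^{-1/3}\sqrt{\log n})$. Applying $\Pi$ proves the rate.

Finally, (6) now gives $S_{n+1}^{3/2}-S_n^{3/2}=\frac32\sum_{i\in E_{n+1}}v_i^{-1/2}+o(1)$. By the strong law, $S_n^{3/2}/n\to\frac32\sum_i\pi_iv_i^{-1/2}$. Taking logarithms proves the statement about $s_n$. □

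### B.3 Consistency forces unbounded drift

For the rest of the appendix we assume the hypotheses of Theorem 2. Then $(R_n)$ is a time-homogeneous Markov chain. Its reachable states form a countable set $\mathcal R$ that does not depend on the instance. Let $\mathcal C$ be the countable set of coordinates of these states.

**Coordinates for instances.** In family (M), let $\mathcal J=\{J\in\mathbb R^E:\sum_eJ_em_e=0\}$ be the space of circulations, which has dimension $|E|-N+1$. In family (R), let $\mathcal J=\{0\}$. To each instance associate the triple

$$(z,q,J)\in\mathcal H\times\mathcal Q\times\mathcal J,\qquad z=z^*,\quad J_e=q_e\big(p_e-F(m_e^\top z)\big).$$

That $J\in\mathcal J$ follows from (1) in (M), and from realisability in (R). For $e=(i,j)$ write $J_{ij}=-J_{ji}=J_e$.

A property that holds for almost every triple holds for almost every instance. This is immediate in (R). In (M), each instance is the image of its triple under the map given by $p_e=F(m_e^\top z)+J_e/q_e$. This is a smooth map between spaces of equal dimension $2|E|-1$, so it sends null sets to null sets.

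**Step sizes.** Put $\Delta_n=R_{n+1}-R_n$. Let $\mu_e(r)$ be the larger norm of the two possible increments when edge $e$ is played at state $r$. Put $\mu_n=\max_e\mu_e(R_n)$.

An increment has at most two nonzero coordinates and $N\ge4$, so $\|\Pi\Delta_n\|^2\ge\|\Delta_n\|^2/2$. With $\kappa=\min_eq_e\min(p_e,1-p_e)>0$, it follows that

$$\|\Delta_n\|\le\mu_n,\qquad\mathbb P\big(\|\Pi\Delta_n\|^2\ge\mu_n^2/2\mid\mathcal F_n\big)\ge\kappa.\tag{8}$$

If $\varepsilon_n\to0$, then $\Pi\Delta_n\to0$. The conditional Borel–Cantelli lemma and (8) therefore give

$$\mu_n\to0\quad\text{almost surely on }\{\varepsilon_n\to0\}.\tag{9}$$

**Singular edges.** For $e=(i,j)$, the function $\mu_e$ depends only on $(r_i,r_j)$. By T3, there is a closed definable null set $\Gamma_e\subset\mathbb R^2$ outside which both $\mu_e$ and the indicator of $\{\mu_e=0\}$ are continuous. Call $e$ *singular at $r$* if $(r_i,r_j)\in\Gamma_e$. The two continuity properties imply:

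> (Z) If $\mu_n\to0$, $r$ is a limit point of $(R_n)$, and $e$ is not singular at $r$, then $\mu_e$ vanishes on a neighbourhood of $r$.

**Lemma 4 (Generic targets).** *Almost every $z\in\mathcal H$ has the following properties.*

*(a) There are only finitely many $s$ for which some edge is singular at $z+s\mathbf 1$.*

*(b) There is no $s$ for which two disjoint edges are singular at $z+s\mathbf 1$.*

*(c) If $z_l+s\in\mathcal C$, then no edge avoiding $l$ is singular at $z+s\mathbf 1$.*

*(d) $z\notin\Pi\mathcal R$.*

*Proof.* Let $\Gamma_e(d)=\{t:(t,t-d)\in\Gamma_e\}$. By Fubini's theorem and T1, this set is finite for almost every $d$. The edge $e=(i,j)$ is singular at $z+s\mathbf 1$ exactly when $z_i+s\in\Gamma_e(z_i-z_j)$. This proves (a).

If disjoint edges $e=(i,j)$ and $e'=(k,l)$ are both singular at $z+s\mathbf 1$, then

$$z_i-z_k\in\Gamma_e(z_i-z_j)-\Gamma_{e'}(z_k-z_l).$$

The three differences appearing here are linearly independent functions on $\mathcal H$. For almost all values of the two on the right, the one on the left is confined to a finite set. Fubini's theorem proves (b).

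For (c), fix $l$, a value $c\in\mathcal C$, and an edge $e=(i,j)$ avoiding $l$. The differences $z_i-z_l$ and $z_j-z_l$ are linearly independent on $\mathcal H$. Hence $(c+z_i-z_l,\,c+z_j-z_l)\in\Gamma_e$ only for a null set of $z$. Take the countable union over $l$, $c$ and $e$.

Property (d) holds because $\mathcal R$ is countable. □

**Lemma 5 (No edge can be switched off).** *For almost every instance in family (M), and every edge $e$,*

$$\mathbb P\big(\varepsilon_n\to0\ \text{ and }\ \mu_e(R_n)=0\text{ for all large }n\big)=0.$$

*Proof.* For $x\in\mathcal R$, let $(R_n^{x,e})$ be the chain started at $x$ in which comparisons on $e$ cause no update. By the Markov property and countability of $\mathcal R$, it suffices to prove, for fixed $x$ and $e$, that

$$\mathbb P\big(\Pi R_n^{x,e}\to z^*\big)=0\quad\text{for almost every }(p,q).\tag{10}$$

Fix $q$ and all means except $p_e$. The law of $(R_n^{x,e})$ does not depend on $p_e$. By (1), different values of $p_e$ give different targets $z^*$, and hence disjoint events in (10). At most countably many disjoint events have positive probability. The probability in (10) is a Borel function of $(p,q)$, so Fubini's theorem proves the claim. □

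**Proof of Theorem 2(i).** Take an instance whose target $z$ satisfies Lemma 4 and, in family (M), for which Lemma 5 holds. Work on the event $\{\varepsilon_n\to0\}$. By (9), we may assume $\mu_n\to0$.

Suppose first that $\liminf s_n<\limsup s_n$. Since $s_{n+1}-s_n\to0$, the point $z+s\mathbf 1$ is a limit point of $(R_n)$ for every $s$ strictly between these values. By Lemma 4(a), we may choose one at which no edge is singular. By (Z), all updates vanish on a neighbourhood of this point. The chain enters that neighbourhood and then never moves, a contradiction. Hence $s_n$ converges in $[-\infty,\infty]$.

Now suppose that $R_n\to r=z+s\mathbf 1$ with $s$ finite. We use the elementary fact that pairwise intersecting edges either share a vertex or form a triangle.

In family (M), this fact shows that $G$ has two disjoint edges. By Lemma 4(b), one of them, say $e$, is not singular at $r$. By (Z), $\mu_e(R_n)=0$ eventually. Lemma 5 shows that this has probability zero.

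In family (R), Lemma 4(b) shows that the edges singular at $r$ share a vertex or form a triangle. No vertex is adjacent to all others and $N\ge4$, so some participant $l$ lies on no singular edge. By (Z), $R_{n,l}$ is eventually constant, and so $r_l\in\mathcal C$. Lemma 4(c) now shows that no edge at all is singular at $r$. By (Z), the whole chain is eventually constant. Thus $z\in\Pi\mathcal R$, contradicting Lemma 4(d). □

### B.4 The cube-root lower bound

For $r\in\mathbb R^N$, define a linear map $T(r):\mathbb R^E\times\mathcal J\to\mathbb R^N$ by

$$[T(r)(q,J)]_i=\sum_{j\sim i}\big(q_{ij}B_{ij}(r_i,r_j)+J_{ij}K_{ij}(r_i,r_j)\big).\tag{11}$$

For the instance with triple $(z,q,J)$, put $b(r)=T(r)(q,J)$ and $b_n=b(R_n)$. By (2), the $i$th coordinate of $\mathbb E_n\Delta_n-b_n$ is

$$\sum_{j\sim i}q_{ij}K_{ij}(R_{n,i},R_{n,j})\big(F(z_i-z_j)-F(R_{n,i}-R_{n,j})\big).$$

Each gain here is at most $2\mu_n$ in absolute value, and $F$ is Lipschitz. Hence there is a constant $C_0>0$ with

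$$\|\mathbb E_n\Delta_n-b_n\|\le C_0\,\mu_n\varepsilon_n.\tag{12}$$

The next lemma says that $b$ cannot move the offset without pushing the rating differences, comparably hard, in one fixed direction.

**Lemma 6 (Drift distorts differences).** *For almost every instance, there are $\ell\in\mathcal H$, $\delta_0>0$ and $\sigma_0\in\mathbb R$ such that*

$$\langle\ell,b(r)\rangle\ge\|b(r)\|\quad\text{for all }r\in\mathcal U:=\{z'+s\mathbf 1:z'\in\mathcal H,\ \|z'-z\|<\delta_0,\ s>\sigma_0\}.$$

*The same holds, for another choice of $\ell,\delta_0,\sigma_0$, with $s<\sigma_0$ in place of $s>\sigma_0$.*

*Proof.* Let $\mathcal T$ be the finite-dimensional space of all maps of the form (11), with arbitrary real coefficients $B_{ij}$ and $K_{ij}$. We first claim that

$$T\in\mathcal T,\quad\Pi T=0\quad\Longrightarrow\quad T=0.\tag{13}$$

The space $\mathbb R^E\times\mathcal J$ is spanned by the vectors $(\mathbf 1_e,0)$ supported on single edges together with, in family (M), the vectors $(0,J)$ where $J$ is a unit circulation around a chordless cycle. Indeed, cycles span the circulations, and a cycle with a chord splits into two shorter cycles.

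Each of these edges and cycles misses some vertex. For cycles, this is because a chordless cycle through every vertex would be all of $G$. By (11), the image of the generator under $T$ is zero at the missed vertex. If $\Pi T=0$, that image is also a constant vector, so it is zero. This proves (13).

Define $g(r)=T(r)/\|T(r)\|$ when $T(r)\ne0$, and $g(r)=0$ otherwise. This is a bounded definable function with values in $\mathcal T$, and it does not depend on the instance. Take $z$ as in Lemma 1, with joint limit $g_+(z)\in\mathcal T$.

Suppose that $g_+(z)=0$. Since $\|g\|$ takes only the values $0$ and $1$, the map $T$ vanishes on a set of the form $\mathcal U$. We may then take $\ell=0$.

Otherwise $\Pi g_+(z)\ne0$ by (13). The set $\mathcal Q\times\mathcal J$ is open in an affine hyperplane that spans $\mathbb R^E\times\mathcal J$. Hence, for almost every $(q,J)$, the vector $w=g_+(z)(q,J)$ satisfies $\Pi w\ne0$. Put $\ell=2\|w\|\,\Pi w/\|\Pi w\|^2$. Then $\langle\ell,w\rangle=2\|w\|>\|w\|$. By the joint limit,

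$$\langle\ell,g(r)(q,J)\rangle\ge\|g(r)(q,J)\|$$

on a set of the form $\mathcal U$. Multiplying by $\|T(r)\|$ gives the required inequality.

By Fubini's theorem, the excluded triples form a null set. The argument at $-\infty$ is identical. □

**Proof of Theorem 2(ii).** Fix an instance for which part (i) and Lemma 6 hold. Summability of $\varepsilon_n^\gamma$ implies summability for every larger exponent, so it suffices to treat each rational $\gamma\in(2,3)$. By part (i), it then suffices to show that

$$\Omega_+=\Big\{\sum_n\varepsilon_n^\gamma<\infty,\ s_n\to+\infty\Big\}$$

is null. The case $s_n\to-\infty$ is treated in the same way. Take $\ell$ and $\mathcal U$ from Lemma 6, and put

$$\rho=4-\gamma\in(1,2),\qquad x_n=\Pi R_n-z,\qquad Q_n=\mu_n^2(\varepsilon_n+\mu_n)^{\rho-2},$$

with $Q_n=0$ when $\mu_n=0$.

*Step 1: noise increases the error.* Away from the origin, the Hessian of $\|x\|^\rho$ is at least $\rho(\rho-1)\|x\|^{\rho-2}I$. Along any line its first derivative is absolutely continuous, since $\rho>1$. Taylor's formula therefore gives, for $d\ne0$,

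$$\|x+d\|^\rho\ge\|x\|^\rho+\big\langle\nabla\|x\|^\rho,\,d\big\rangle+\tfrac12\rho(\rho-1)\|d\|^2(\|x\|+\|d\|)^{\rho-2}.$$

Take $x=x_n$ and $d=\Pi\Delta_n$. By (8), $\|d\|\le\mu_n$ and $\mathbb E_n\|d\|^2\ge\kappa\mu_n^2/2$. Put $c_0=\kappa\rho(\rho-1)/4$. Bounding the linear term by (12), we obtain

$$\mathbb E_n[\varepsilon_{n+1}^\rho-\varepsilon_n^\rho]\ge c_0Q_n-2\varepsilon_n^{\rho-1}\big(\|b_n\|+C_0\mu_n\varepsilon_n\big).\tag{14}$$

*Step 2: bounding the restoring force.* Whenever $\varepsilon_n+\mu_n\le1$,

$$\mu_n^2\le Q_n,\qquad\mu_n\varepsilon_n\le Q_n+\varepsilon_n^\gamma.\tag{15}$$

The first inequality holds because $\rho<2$, and it implies the second when $\mu_n\ge\varepsilon_n$. When $\mu_n<\varepsilon_n$, we have $\mu_n^2\varepsilon_n^{\rho-2}\le2Q_n$. The arithmetic–geometric mean inequality then gives

$$\mu_n\varepsilon_n\le\tfrac12\big(\mu_n^2\varepsilon_n^{\rho-2}+\varepsilon_n^{4-\rho}\big)\le Q_n+\varepsilon_n^\gamma.$$

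*Step 3: a test function.* Set $C_1=C_0(\|\ell\|+1)$ and $A=(C_1+1)/c_0$. Choose $\delta\in(0,1]$ with $2A\delta^{\rho-1}\le1/2$, and define

$$W(x)=\langle\ell,x\rangle+A\|x\|^\rho.$$

Suppose that $R_n\in\mathcal U$ and $\varepsilon_n+\mu_n\le\delta$. Since $\ell\in\mathcal H$, Lemma 6 and (12) give

$$\mathbb E_n\langle\ell,x_{n+1}-x_n\rangle\ge\|b_n\|-C_0\|\ell\|\mu_n\varepsilon_n.$$

Adding $A$ times (14), and then using (15), yields

$$\begin{aligned}\mathbb E_n[W(x_{n+1})-W(x_n)]&\ge\tfrac12\|b_n\|+(C_1+1)Q_n-C_1\mu_n\varepsilon_n\\&\ge\tfrac12\|b_n\|+Q_n-C_1\varepsilon_n^\gamma.\end{aligned}\tag{16}$$

*Step 4: the offset travels a finite distance.* Let $\tau_m$ be the first $n\ge m$ at which

$$R_n\notin\mathcal U,\qquad\text{or}\qquad\varepsilon_n+\mu_n>\delta,\qquad\text{or}\qquad\sum_{k=m}^n\varepsilon_k^\gamma>1.$$

For $m\le n<\tau_m$, both $x_n$ and $x_{n+1}$ lie in the unit ball. Sum (16) over these $n$ up to a finite horizon, take expectations, and let the horizon grow. Monotone convergence gives

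$$\mathbb E\sum_{m\le n<\tau_m}\big(\tfrac12\|b_n\|+Q_n\big)\le2(\|\ell\|+A)+C_1.$$

Together with (8), (12) and (15), this implies

$$\mathbb E\sum_{m\le n<\tau_m}\big(\|\mathbb E_n\Delta_n\|+\|\Delta_n\|^2\big)<\infty.$$

Thus, for $n\ge m$, the process $R_{n\wedge\tau_m}-R_m$ is the sum of the partial sums of an absolutely convergent series and an $L^2$-bounded martingale. It follows that $R_n$ has a finite limit almost surely on $\{\tau_m=\infty\}$.

On $\Omega_+$ we have $\varepsilon_n\to0$ and $s_n\to+\infty$, and (9) gives $\mu_n\to0$ almost surely. So, almost surely on $\Omega_+$, we have $\tau_m=\infty$ for some $m$. Then $R_n$ has a finite limit, which contradicts $s_n\to+\infty$. Hence $\mathbb P(\Omega_+)=0$.

Finally, if $\varepsilon_n=O(n^{-\beta})$ for some $\beta>1/3$, then $\sum_n\varepsilon_n^\gamma<\infty$ for every $\gamma\in(1/\beta,3)$. We have just shown that this has probability zero. □
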